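# Economies of Scale Bound the Integrality Gap of Set Covering Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation for vehicle routing and crew scheduling relies on the strength of the linear relaxation of a set covering problem. Bramel and Simchi-Levi proved that this relaxation is asymptotically exact for random routing instances with a smooth density. We give an explanation that applies to every individual instance of every weighted set covering problem. Keep each customer with probability $p$, solve the *linear* program on the sample, and divide by $p$. If no route has more than $k$ customers and $p\le \epsilon^8/(K\ln(k/\epsilon))$, where $K$ is an absolute constant, then the *integer* optimum of the whole instance is at most $1+\epsilon$ times the expected result. Thus a large integrality gap requires economies of scale in the linear program itself. The order $1/\ln k$ of the sampling rate is best possible for general set covering. Up to a constant factor, the theorem strengthens the Lovász–Chvátal bound. For fixed $\epsilon$ and a rate of order $1/(\ln k\ln\ln k)$, a randomized algorithm attains the bound in expectation by solving $O(1/p)$ linear relaxations.

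In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles of limited capacity leave a depot, serve each customer during a prescribed interval, and return. The goal is to minimize the distance traveled. Since the work of Desrochers, Desrosiers and Solomon (1992), the leading exact methods have used a *set covering formulation* with one variable for each feasible route. They succeed largely because its linear relaxation is usually very close to the integer optimum.

Worst-case theory does not predict this. If routes have at most $k$ customers, the ratio of the two values is at most $1+\ln k$ (Lovász (1975), Chvátal (1979)), and for general set covering this order is attained. Bramel and Simchi-Levi (1997) therefore studied random instances. They showed that the gap is $o(n)$ for $n$ independent customers whose parameters have a Lipschitz density. Their proof reduces the problem to finitely many customer types, a setting also studied by Kaneko and Wooders (1982). Such a result does not say which property of a given instance makes its gap small. It also gives no information when routes are so long that the optimum is itself $o(n)$.

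In this paper we identify such a property. In the model of Bramel and Simchi-Levi the fractional cost per customer converges, so it hardly changes when most customers are deleted at random. We show that this feature is sufficient. *For every instance, the integrality ratio is at most $1+\epsilon$ times the factor by which the fractional cost per customer rises when only a random fraction $p$ of the customers is kept, where $p$ is of order $1/\ln k$ for fixed $\epsilon$.* No geometry, smoothness or distribution of customers is assumed.

The closest earlier technique is the nibble of Rödl (1985), which rounds fractional solutions that put little weight on each pair of elements (see Kahn (1996)). Alon et al. (2012) obtain such solutions from fractional solutions on random subsets. For bounded $k$, their idea leads to a qualitative form of our theorem. However, quantitative nibble theorems, such as that of Alon, Bollobás, Kim and Vu (2003), need pair weights, and hence a sampling rate, exponentially small in $k$. To reach $1/\ln k$ we do not track the survival of individual routes. We prove instead that a union of many independent *spread* random sets nearly contains a binomial random set of almost the same density. Li (2026) and Fang and Wang (2026) compare these two kinds of sets in the opposite direction.

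Section 1 states the results, and Section 2 explains the idea in a simple case. Section 3 proves the main theorem, and Section 4 turns it into an algorithm. Section 5 shows that the sampling rate cannot be improved and gives an application to graph coloring.

## 1 The Model and the Main Results

Let $N$ be a finite set of *customers*. We are given finitely many subsets $r\subseteq N$, called *routes*, with costs $c_r\ge0$. Every customer lies on some route. For $S\subseteq N$, let

$$Z^*(S)=\min\Big\{\sum_r c_ry_r \;\Big|\; \sum_{r\ni i}y_r\ge1\ \ \forall i\in S,\quad y_r\in\{0,1\}\ \ \forall r\Big\},$$

and let $Z^{\mathrm{LP}}(S)$ be the value when $y_r\in\{0,1\}$ is replaced by $y_r\ge 0$. We omit the argument when $S=N$. In the VRPTW, deleting customers from a route preserves feasibility and does not increase its length. These are therefore the two values of the instance formed by $S$ alone.

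Let $d_i$ be the cost of a cheapest route containing $i$, and let $D=\sum_i d_i$. Both $Z^*(S)$ and $Z^{\mathrm{LP}}(S)$ are monotone and subadditive in $S$, and both are at most $\sum_{i\in S}d_i$. Throughout, $k\ge1$ is any number such that

$$D\le k\,Z^{\mathrm{LP}}. \tag{1}$$

The largest number of customers on a route is a valid choice, since $D\le\sum_i\sum_{r\ni i}c_ry_r$ for every fractional cover $y$.

Write $S_p$ for a random subset of $S$ that contains each element independently with probability $p$. Define

$$Z(p)=\frac1p\,E\big[Z^{\mathrm{LP}}(N_p)\big],\qquad 0<p\le1 .$$

Optimal dual prices for $S$ remain feasible for every subset of $S$. Hence, if a random set $S'\subseteq S$ contains each element of $S$ with probability at least $\theta$, then

$$E\big[Z^{\mathrm{LP}}(S')\big]\ge\theta\,Z^{\mathrm{LP}}(S). \tag{2}$$

It follows that $Z(p)$ is nonincreasing and that $Z^{\mathrm{LP}}=Z(1)\le Z(p)\le D$. The ratio $Z(p)/Z(1)$ measures the *economies of scale* of the linear program.

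We fix $K_0=10^{12}$ and $K=12\cdot20^8K_0$. Our main result is the following.

**Theorem 1.1** *Let $0<\epsilon\le1/2$ and $0<p\le \epsilon^8/(K\ln(k/\epsilon))$. Every instance satisfying (1) has*

$$Z^{\mathrm{LP}}\le Z^*\le(1+\epsilon)\,Z(p).$$

Taking $\epsilon=1/2$ gives

$$Z^*\le O(\ln 2k)\cdot E\big[Z^{\mathrm{LP}}(N_p)\big]\qquad\text{with } p=\Theta(1/\ln 2k).$$

So, up to a constant, the Lovász–Chvátal bound survives the deletion of all but a $1/\ln 2k$ fraction of the constraints from the linear program.

A slightly smaller sampling rate makes the result constructive.

**Theorem 1.2** *Let $0<\epsilon\le1/2$ and $0<p\le1/e$, and suppose that $p\ln(1/p)\ln(k/p)\le\epsilon^8/K$. Given $\epsilon$, $p$, $k$ and a cheapest route through each customer, a randomized algorithm finds a cover of expected cost at most $(1+\epsilon)Z(p)$. It solves $O(1/(\epsilon p))$ linear relaxations on subsets of $N$, and otherwise only samples customers and routes. Each subset but the last has expected size at most $2p|N|$.*

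Economies of scale can lower the cost per customer by a factor of at most $k$ in total. Consequently, whatever the population of customers, only a few sample sizes can have a noticeable gap.

**Corollary 1.3** *Suppose no route has more than $k\ge2$ customers, and let $0<\epsilon\le1/2$. The number of integers $j\ge0$ for which*

$$E\big[Z^*(N_{2^{-j}})\big]>(1+\epsilon)\,E\big[Z^{\mathrm{LP}}(N_{2^{-j}})\big]$$

*is $O\big(\epsilon^{-1}\ln k\cdot\ln(\epsilon^{-1}\ln 2k)\big)$, with an absolute implied constant.*

For fixed $\epsilon$ and $|N|=n$, the exceptions are a vanishing fraction of the $\log_2 n$ relevant scales as long as $\ln k\,\ln\ln k=o(\ln n)$.

The next statement connects the theorem to the probabilistic model.

**Corollary 1.4** *Let $n$ customers be independent and identically distributed, with $E[d_1]<\infty$. Suppose that the feasibility and cost of a route depend only on its own customers, and that deleting customers preserves feasibility and does not raise the cost. Let $Z_n^*$ and $Z_n^{\mathrm{LP}}$ be the two optimal values, and put $z_n=E[Z_n^{\mathrm{LP}}]/n$. If $0<\epsilon\le1/2$ and $h\ge1$ is an integer with $h/n\le\epsilon^8/(K\ln(n/\epsilon))$, then*

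$$z_n\le \frac1nE[Z_n^*]\le(1+\epsilon)(1+h^{-1/2})\,z_h .$$

In particular, $E[Z_n^*]/E[Z_n^{\mathrm{LP}}]\to1$ whenever $z_h/z_n\to1$ for $h=\lceil n/\ln^2n\rceil$. This holds if $z_n$ has a positive limit, as in the setting of Bramel and Simchi-Levi. It also holds in cases where the cost per customer tends to zero, for example if $z_n$ is asymptotic to a multiple of $(\ln n)^{-a}$.

We have not optimized $K$ or the exponent 8, and the constants are far too large for numerical use. The results do not recover the $O(n^{8/9})$ error term of the smooth model, and they do not bound the size of a branch and bound tree.

## 2 Motivation

Fix a small $\alpha>0$. Given a random set $S$ of customers, form a *layer* as follows. Compute an optimal fractional cover $y$ of $S$, and select each route $r$ independently with probability $1-e^{-\alpha y_r}$. Let $W$ be the set of customers of $S$ that lie on selected routes. Conditionally on $S$,

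$$E[\text{cost of the layer}]\le\alpha Z^{\mathrm{LP}}(S),\qquad P(i\in W)\ge1-e^{-\alpha}\quad(i\in S). \tag{3}$$

When $S=N_p$, a layer costs at most $\alpha pZ(p)$ in expectation and serves each customer with probability about $\alpha p$ or more.

Suppose for a moment that customers entered $W$ independently. Then $m$ independent layers would serve a copy of $N_t$, with $t\approx m\alpha p$ when this number is small, at cost about $tZ(p)$. We can split $N$ at random into about $1/t$ such sets, so Theorem 1.1 would follow.

In reality, customers on a common route enter $W$ together, and the linear program may create arbitrary further dependence. The following lemma shows that full independence is not needed. It is the standard sequential construction used in results on domination by product measures; see Liggett, Schonmann and Stacey (1997).

**Lemma 2.1** *Fix an ordering of $N$. Let $(C_j,R_j)$, $j=1,\ldots,\ell$, be independent pairs of random subsets of $N$. Let $\rho_{ji}$ be the conditional probability that $i\in C_j$, given the restrictions of $C_j$ and $R_j$ to the predecessors of $i$. For every $s\ge0$ one can construct a random set $B$, distributed as $N_t$ with $t=1-e^{-s}$, such that*

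$$P\Big(i\in B\setminus\bigcup_jC_j\Big)\le P\Big(\sum_j\rho_{ji}<s\Big)\qquad\text{for all } i\in N.$$

**Proof.** Reveal all the sets one customer at a time. Given the past, $i$ belongs to $C=\bigcup_jC_j$ with probability $h=1-\prod_j(1-\rho_{ji})$. Use a fresh coin to decide whether $i\in B$. If $i\in C$, include it with probability $\min\{1,t/h\}$. Otherwise include it with probability $\max\{0,(t-h)/(1-h)\}$.

Given the past, including earlier coins, $i\in B$ with probability exactly $t$. Hence $B$ is distributed as $N_t$. A customer can lie in $B\setminus C$ only if $h<t$, which forces $\sum_j\rho_{ji}<s$. ∎

For fixed $i$, the numbers $\rho_{ji}$ are independent. If they were all $O(p)$, Chernoff's bound would make the error exponentially small in the number of layers. About $\ln k$ layers would then suffice, by (1), to serve the remaining customers individually. These layers must together have small density, which explains the rate $p\approx1/\ln k$.

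The obstacle is that the earlier customers may *determine* whether $i$ is in a layer. We overcome it by merging layers into groups, hiding a small random part of each group, and choosing the ordering carefully.

## 3 Proof of Theorem 1.1

A random set $W\subseteq N$ is *$p$-spread* if $P(T\subseteq W)\le p^{|T|}$ for every $T\subseteq N$. Any random subset of $N_p$ has this property, however it is chosen. The core of the proof is the following statement, in which routes no longer appear.

**Theorem 3.1** *Let $0<\alpha\le1/2$ and $0<p\le\alpha^5/K_0$. Let $W$ be $p$-spread, and suppose that $P(i\in W)\ge x$ for all $i$, where $x\ge\alpha p/2$. For every $m\ge1$, independent copies $W_1,\ldots,W_m$ of $W$ can be coupled with a set $B$ distributed as $N_t$, where $t=1-e^{-(1-\alpha)mx}$, so that*

$$P\Big(i\in B\setminus\bigcup_{j=1}^mW_j\Big)\le2e^{-\alpha^8m/K_0}\qquad\text{for all } i\in N.$$

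Deleting elements of $W$ preserves spreadness and only makes the conclusion harder to obtain. After independent deletions we may therefore assume that $P(i\in W)=x$ for all $i$. In particular, $x\le p$. Put

$$q=\frac{2400\,p}{\alpha},\qquad M=\Big\lceil\frac{1024\,q}{\alpha^3x}\Big\rceil .$$

The hypotheses give $q<1$ and

$$\frac xq\ge\frac{\alpha^2}{4800},\qquad M\le\frac{2048\,q}{\alpha^3x}\le\frac{10^7}{\alpha^5},\qquad Mx\le\frac\alpha4 . \tag{4}$$

### Adding Noise

Let $X$ be distributed as $N_q$, independently of everything else. We first show that membership in $W$ is hard to predict from $W\cup X$. Fix a nonempty set $A\subseteq N$, and for $i\in A$ let

$$u_i=P\big(i\in W\;\big|\;(W\cup X)\cap(A\setminus\{i\})\big).$$

The next lemma is a variant of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). Resampling from the posterior distribution is the method of Mossel, Niles-Weed, Sun and Zadik (2022).

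**Lemma 3.2**

$$\sum_{i\in A}E\Big[\frac{u_i^2}{q+u_i}\Big]\le\frac{ep}{q}\,x|A|.$$

**Proof.** Restrict all sets to $A$. Let $\mu$ and $\pi$ be the laws of $W$ and $X$, and put $Y=W\cup X$. Then

$$P(Y=y\mid W=w)=\pi(y)\,q^{-|w|}\,\mathbf 1\{w\subseteq y\}.$$

Hence $P(Y=y)=\pi(y)L(y)$, where $L(y)=\sum_{w\subseteq y}\mu(w)q^{-|w|}$.

Draw $W'$ from the conditional law of $W$ given $Y$, conditionally independently of $W$. For $w\cup w'\subseteq y$ and $L(y)>0$,

$$P(W=w,\ W'=w',\ Y=y)=\mu(w)\mu(w')\,\pi(y)\,q^{-|w|-|w'|}/L(y).$$

Put $\gamma=1+ep/q$. Since $\sum_{y\supseteq w\cup w'}\pi(y)=q^{|w\cup w'|}$, we obtain

$$E\big[e^{|W\cap W'|}L(Y)\gamma^{-|W|}\big]=\sum_w\mu(w)\gamma^{-|w|}\sum_{w'}\mu(w')(e/q)^{|w\cap w'|}.$$

By spreadness, the inner sum is at most $\sum_{T\subseteq w}(e/q)^{|T|}p^{|T|}=\gamma^{|w|}$. The expectation is therefore at most 1, and Jensen's inequality gives

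$$E|W\cap W'|+E[\ln L(Y)]\le E|W|\ln\gamma\le\frac{ep}q\,x|A|.$$

The term $E[\ln L(Y)]$ is a relative entropy, so it is nonnegative.

Finally, given $Y\setminus\{i\}$, the event $i\in Y$ has probability $v_i=u_i+(1-u_i)q\le q+u_i$. On that event, $P(i\in W\mid Y)=u_i/v_i$. Thus

$$E|W\cap W'|=\sum_{i\in A}E\big[P(i\in W\mid Y)^2\big]=\sum_{i\in A}E[u_i^2/v_i],$$

and the lemma follows. ∎

The noise is much denser than one copy of $W$, so we let $M$ copies share it. Put

$$U=W_1\cup\cdots\cup W_M,\qquad G=U\cup X,\qquad \lambda=P(i\in U).$$

By (4), $(1-\alpha/8)Mx\le\lambda\le Mx$. For a fixed set $R$ not containing $i$, define the random variables

$$a(i,R)=P(i\in U\mid U\cap R),\qquad b(i,R)=P(i\in U\mid G\cap R).$$

We measure their size by the convex increasing function $\phi(u)=u^2/(Mq+u)$, $u\ge0$.

**Lemma 3.3** *For every $i\in A$ and $R\subseteq A\setminus\{i\}$,*

$$E[\phi(b(i,R))]\le M\,E\Big[\frac{u_i^2}{q+u_i}\Big].$$

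**Proof.** Let $u_i^{(j)}$ be the variable $u_i$ formed from $W_j$ and $X$. The set $G\cap R$ is determined by $(W_j\cup X)\cap(A\setminus\{i\})$ and the other copies of $W$. Those copies are independent of $(W_j,X)$. Hence $P(i\in W_j\mid G\cap R)=E[u_i^{(j)}\mid G\cap R]$, and so

$$b(i,R)\le E\Big[\sum_{j=1}^M u_i^{(j)}\;\Big|\;G\cap R\Big].$$

Two applications of Jensen's inequality give

$$E[\phi(b(i,R))]\le E\Big[\phi\Big(\sum_ju_i^{(j)}\Big)\Big]\le E[\phi(Mu_i)].$$

To finish, note that $\phi(Mu)=Mu^2/(q+u)$. ∎

### Removing the Noise

Customers in $X$ are not actually served, so we need a bound on $a$ rather than on $b$. Let $U_i,G_i$ be the indicators of $i\in U$ and $i\in G$, and let $H$ denote entropy in natural units. Define

$$\Delta(i,R)=H(U_i\mid G\cap R)-H(U_i\mid U\cap R).$$

Write $a=a(i,R)$ and $b=b(i,R)$. Since $X$ is independent of $U$, we have $b=E[a\mid G\cap R]$. Therefore $\Delta(i,R)=E[\mathrm{kl}(a,b)]\ge0$, where

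$$\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ \ge\ a\ln\frac ab+b-a .$$

If $a\le e^2b$, then $\phi(a)\le e^4\phi(b)$. If $a>e^2b$, then $\mathrm{kl}(a,b)\ge a\ge\phi(a)$. It follows that

$$E[\phi(a(i,R))]\le e^4E[\phi(b(i,R))]+\Delta(i,R). \tag{5}$$

**Lemma 3.4** *Fix any ordering of $A$, and let $A^{<i}$ be the set of predecessors of $i$. Then*

$$\sum_{i\in A}\Delta(i,A^{<i})\le\frac{\alpha^2}{64}Mx|A|.$$

**Proof.** Restrict $U$ and $G$ to $A$. Given $U_i$, the variable $G_i$ is independent of $G\cap A^{<i}$. Expanding $H(U_i,G_i\mid G\cap A^{<i})$ in two ways therefore gives

$$H(U_i\mid G\cap A^{<i})+H(G_i\mid U_i)\le H(G_i\mid G\cap A^{<i})+H(U_i\mid G_i).$$

Sum over $i$, using the chain rule and $\sum_iH(G_i\mid U_i)=H(G\mid U)$. We get

$$\sum_iH(U_i\mid G\cap A^{<i})\le H(G)-H(G\mid U)+\sum_iH(U_i\mid G_i).$$

Now $H(G)-H(G\mid U)\le H(U)=\sum_iH(U_i\mid U\cap A^{<i})$. Hence $\sum_i\Delta(i,A^{<i})\le\sum_iH(U_i\mid G_i)$.

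To bound one term, put $q'=q(1-\lambda)$ and $z=Mx/q\ge1024/\alpha^3$. Then

$$H(U_i\mid G_i)=q'\ln\Big(1+\frac\lambda{q'}\Big)+\lambda\ln\Big(1+\frac{q'}\lambda\Big)\le q\ln(1+z)+q=Mx\,\frac{1+\ln(1+z)}z .$$

The last fraction decreases in $z$, and $1+\ln(1+1024/\alpha^3)\le8+3/\alpha\le16/\alpha$. The fraction is thus at most $\alpha^2/64$. ∎

### Ordering the Customers

So far we have bounds on average over the customers. We now find one ordering that is good for all of them. Averaging the chain rule over a random ordering, as we do here, is familiar from the area theorem of coding theory; see Ashikhmin, Kramer and ten Brink (2004).

Let $\eta=\alpha/4$, and let $R$ be distributed as $N_{1-\eta}$, independently of $U$.

**Lemma 3.5** *There is an ordering of $N$ such that, for every $i$, the variable $a_i=a(i,R\cap N^{<i})$ satisfies*

$$E\big[e^{-a_i/(Mq)}\big]\le e^{-(1-\alpha/4)x/q}.$$

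**Proof.** Fix a nonempty $A\subseteq N$. For $i\in A$ and $\tau\in[0,1]$, let

$$\Phi_i(\tau)=E\big[\phi\big(a(i,(A\setminus\{i\})_\tau)\big)\big],\qquad \Delta_i(\tau)=E\big[\Delta(i,(A\setminus\{i\})_\tau)\big],$$

where the random subset is independent of $U$ and $X$. Conditioning on more information can only increase the mean of a convex function of a conditional probability. Hence $\Phi_i$ is nondecreasing.

Order $A$ by independent uniform labels in $[0,1]$. Given that $i$ has label $\tau$, its predecessors are distributed as $(A\setminus\{i\})_\tau$. Averaging Lemma 3.4 gives

$$\sum_{i\in A}\int_0^1\Delta_i(\tau)\,d\tau\le\frac{\alpha^2}{64}Mx|A|.$$

Integrate (5) over $\tau\in[1-\eta,1]$, and apply Lemmas 3.2 and 3.3. Since $e^5<150$,

$$\sum_{i\in A}\Phi_i(1-\eta)\le\Big(\frac{e^5p}{q}+\frac{\alpha^2}{64\eta}\Big)Mx|A|\le\frac\alpha8Mx|A|.$$

So every nonempty $A$ contains a customer $i$ with $\Phi_i(1-\eta)\le\alpha Mx/8$. Start with $A=N$, place such a customer last, remove it, and repeat. In the resulting ordering, $E[\phi(a_i)]\le\alpha Mx/8$ for every $i$.

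Also $E[a_i]=\lambda\ge(1-\alpha/8)Mx$. For $z\ge0$ we have $e^{-z}\le1/(1+z)=1-z+z^2/(1+z)$. Therefore

$$E\big[e^{-a_i/(Mq)}\big]\le1-\frac{E[a_i]-E[\phi(a_i)]}{Mq}\le1-\Big(1-\frac\alpha4\Big)\frac xq,$$

which proves the lemma. ∎

**Proof of Theorem 3.1.** If $m<4M/\alpha$, then (4) shows that the claimed bound exceeds 1, and any coupling will do. Otherwise let $\ell=\lfloor m/M\rfloor$, so that $\ell M\ge(1-\alpha/4)m$.

Form $\ell$ disjoint groups of $M$ copies of $W$. Let $U^1,\ldots,U^\ell$ be their unions, and let $R_1,\ldots,R_\ell$ be independent copies of $R$. Apply Lemma 2.1 to the pairs $(U^j\cap R_j,R_j)$, with the ordering of Lemma 3.5 and $s=(1-\alpha)mx$. Then $\rho_{ji}=(1-\alpha/4)a_{ji}$, where $a_{1i},\ldots,a_{\ell i}$ are independent copies of $a_i$.

Since $(1-\alpha/4)^2(1-\alpha/2)\ge1-\alpha$, the event $\sum_j\rho_{ji}<s$ implies $\sum_ja_{ji}<(1-\alpha/2)\ell Mx$. By Markov's inequality and Lemma 3.5, its probability is at most

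$$\exp\Big(\Big(1-\frac\alpha2\Big)\frac{\ell x}q-\Big(1-\frac\alpha4\Big)\frac{\ell x}q\Big)=\exp\Big(-\frac{\alpha\ell x}{4q}\Big).$$

By (4) and $\ell\ge m/(2M)$, we have $\alpha\ell x/(4q)\ge\alpha^8m/(3.84\cdot10^{11})\ge\alpha^8m/K_0$. ∎

### Assembling the Routes

We prove a slightly stronger form of Theorem 1.1, which allows a few sampled customers to be discarded. The theorem is the case $S=N_p$.

**Lemma 3.6** *Let $\epsilon$ and $p$ be as in Theorem 1.1, and put $\alpha=\epsilon/20$. If $S$ is $p$-spread and $P(i\in S)\ge(1-\alpha)p$ for every $i$, then*

$$Z^*\le(1+\epsilon)\,E[Z^{\mathrm{LP}}(S)]/p .$$

**Proof.** Put $\Gamma=E[Z^{\mathrm{LP}}(S)]/p$. By (2), $\Gamma\ge(1-\alpha)Z^{\mathrm{LP}}$. Let $W$ be the set served by a layer formed from $S$. It is $p$-spread. By (3), it contains each customer with probability at least

$$x=(1-\alpha)(1-e^{-\alpha})p,\qquad\text{where}\quad(1-2\alpha)\alpha p\le x\le\alpha p .$$

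The expected cost of the layer is at most $\alpha p\Gamma\le x\Gamma/(1-2\alpha)$.

Take $m=\lceil\alpha/x\rceil$, so that $m\ge1/p$ and $\alpha\le mx\le2\alpha$. Since $\ln(2k/\alpha^2)\le12\ln(k/\epsilon)$, the choice of $K$ gives

$$p\le\alpha^5/K_0\qquad\text{and}\qquad2e^{-\alpha^8m/K_0}\le\alpha^2/k .$$

Let $B$ and $t$ be given by Theorem 3.1. Then $(1-2\alpha)mx\le t\le2\alpha$. Cover $B$ with the routes of the $m$ layers, and serve each remaining customer of $B$ by its cheapest route. By (1),

$$E[Z^*(N_t)]\le\frac{mx\,\Gamma}{1-2\alpha}+\alpha^2Z^{\mathrm{LP}}\le\frac{1+\alpha}{1-2\alpha}\,mx\,\Gamma .$$

Now assign the customers independently and uniformly to $g=\lceil1/t\rceil$ classes. Each class is distributed as $N_{1/g}$, and $1/g\le t$. Subadditivity and monotonicity yield

$$Z^*\le g\,E[Z^*(N_t)]\le\frac{(1+2\alpha)(1+\alpha)}{(1-2\alpha)^2}\,\Gamma\le(1+10\alpha)\Gamma,$$

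where the last step uses $\alpha\le1/40$. ∎

**Proof of Corollary 1.3.** We may assume $D>0$. Choose an integer $L=O(\ln(\epsilon^{-1}\ln2k))$ so that $p=2^{-L}$ is admissible in Theorem 1.1 with $\epsilon/3$ in place of $\epsilon$. Applying the theorem to each realization of $N_t$ gives

$$E[Z^*(N_t)]\le(1+\epsilon/3)\,t\,Z(pt).$$

Every exceptional $j$ therefore has $Z(2^{-j-L})/Z(2^{-j})>1+\epsilon/2$. All these ratios, exceptional or not, are at least 1. Their product over $j\ge0$ telescopes and is at most $k^L$, because $D/k\le Z(\cdot)\le D$. Hence there are at most $L\ln k/\ln(1+\epsilon/2)$ exceptions. ∎

**Proof of Corollary 1.4.** The expected fractional optimum is nondecreasing in the number of customers, and $z_n$ is nonincreasing by (2). So $b$ customers have expected fractional optimum at most $z_h\max\{h,b\}$. If $b$ is binomial with parameters $n$ and $h/n$, then $E[\max\{h,b\}]\le h+\sqrt h$. Apply Theorem 1.1 with $k=n$ and $p=h/n$, and take expectations. ∎

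## 4 Column Generation on Samples

The proof above uses a coupling that we do not know how to compute efficiently. We now prove Theorem 1.2 with a nibble in which the coupling appears only in the analysis. Put

$$\alpha=\frac\epsilon{20},\qquad p^*=\frac{\alpha^5}{K_0},\qquad m=\Big\lceil\frac{K_0}{\alpha^8}\ln\frac{2k}{p^3}\Big\rceil,\qquad\beta=(1-\alpha)(1-e^{-\alpha})mp .$$

Define $\delta_0=1$, $\delta_{j+1}=\delta_je^{-\beta/\delta_j}$ and $p_j=p/\delta_j$. Let $J$ be the first index with $p_J>p^*$. The hypothesis of Theorem 1.2 gives $p\le\alpha^8/(12K_0)\le p^*$, so $J\ge1$.

The algorithm maintains the set $V_j$ of unserved customers, starting from $V_0=N$.

1. For $j=0,\ldots,J-1$, draw $m$ independent samples of $V_j$ at rate $p_j$, and form a layer from each. Keep the selected routes. Remove the customers served by these layers to obtain $V_{j+1}$.
2. Compute an optimal fractional cover $y$ of $V_J$. Select each route $r$ independently with probability $1-e^{-Ly_r}$, where $L=\ln(k/\alpha)$. Serve every remaining customer by its cheapest route.

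**Lemma 4.1** *We have $Jm\alpha p\le1+3\alpha$. In particular, $Jm\le2/(\alpha p)$ and $J\le2/p$.*

**Proof.** Let $\psi(\delta)=\delta/\beta+\ln\delta$. With $z=\beta/\delta_j$,

$$\psi(\delta_j)-\psi(\delta_{j+1})=\frac{1-e^{-z}}z+z\ge1 .$$

Since $\psi(\delta_0)=1/\beta$ and $\delta_{J-1}\ge p$, it follows that $J\le1/\beta+2\ln(1/p)$.

Next, $m\le5K_0\alpha^{-8}\ln(k/p)$ and $\beta\le\alpha mp$. The hypothesis of Theorem 1.2 therefore gives $2\beta\ln(1/p)\le\alpha$. Thus $J\le(1+\alpha)/\beta$, and

$$Jm\alpha p\le\frac{1+\alpha}{(1-\alpha)(1-\alpha/2)}\le1+3\alpha .$$

The last assertion uses $m\alpha\ge1$. ∎

The next lemma says that the unserved customers are almost contained in a fresh random sample. Put $\zeta=p^3/k$.

**Lemma 4.2** *For each $j\le J$, the first $j$ rounds can be coupled with a set $Q_j$, distributed as $N_{\delta_j}$, so that $P(i\in V_j\setminus Q_j)\le J\zeta$ for every $i$.*

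**Proof.** Condition on everything before round $l$, where $l<j$. Apply Theorem 3.1 on the ground set $V_l$, with sampling rate $p_l\le p^*$ and $x=(1-e^{-\alpha})p_l$. This gives a binomial subset $B_l$ of $V_l$ with rate $t_l=1-e^{-\beta/\delta_l}$. By the choice of $m$, each customer lies in $B_l\cap V_{l+1}$ with probability at most $\zeta$.

Extend $B_l$ by including each customer outside $V_l$ independently with probability $t_l$. Given the past, $B_l$ is then distributed as $N_{t_l}$. The rates are deterministic, so $B_0,\ldots,B_{j-1}$ are independent. Hence $Q_j=N\setminus\bigcup_{l<j}B_l$ is distributed as $N_{\delta_j}$.

A customer in $V_j\setminus Q_j$ lies in $B_l\cap V_{l+1}$ for some $l<j$. A union bound completes the proof. ∎

**Proof of Theorem 1.2.** Sampling $Q_j$ at rate $p_j$ produces a copy of $N_p$. By Lemma 4.2, each sample in Step 1 therefore has expected fractional optimum at most $pZ(p)+J\zeta D$. Its expected size is at most $(p+J\zeta)|N|\le2p|N|$. By (3) and Lemma 4.1, Step 1 has expected cost at most

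$$(1+3\alpha)Z(p)+\frac2p\,J\zeta D .$$

Since $\delta_J<p/p^*$, Lemma 4.2 and (2) give

$$E[Z^{\mathrm{LP}}(V_J)]\le\frac p{p^*}Z(p)+J\zeta D .$$

In Step 2, each customer of $V_J$ is missed by the selected routes with probability at most $\alpha/k$. Also $L\le\ln(k/p)$, so the hypothesis implies $Lp/p^*\le\alpha$ and $L\le1/p$. Step 2 thus has expected cost at most

$$\alpha Z(p)+\frac1p\,J\zeta D+\alpha Z^{\mathrm{LP}}.$$

Finally, $3J\zeta D/p\le6pZ^{\mathrm{LP}}\le\alpha Z^{\mathrm{LP}}$. The total is at most $(1+6\alpha)Z(p)\le(1+\epsilon)Z(p)$. The algorithm solves $Jm+1=O(1/(\epsilon p))$ linear programs. ∎

If the linear programs are solved only within a factor $\gamma\ge1$, the same proof bounds the cost by $\gamma(1+\epsilon)Z(p)$.

It is essential, however, that a route count each customer only once. Practical codes often allow repeated visits, and our theorems do not extend to that weaker relaxation. For example, place customers at distinct points, each with load half the capacity, zero service time and the same one-point time window. No two can share a vehicle. A route that visits its customer twice halves the relaxed value of every sample.

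## 5 Other Covering Problems

We first show that the order of the sampling rate in Theorem 1.1 is optimal.

Take the standard example in which the customers are the nonzero vectors of $\mathbb F_2^d$. For each nonzero $v$, the set $\{u: u\cdot v=1\}$ is a route of cost 1, so $k=2^{d-1}$. Giving every route weight $2^{1-d}$ shows that $Z^{\mathrm{LP}}<2$, and hence $Z(p)<2/p$. A collection of routes is a cover only if its vectors span the space, so $Z^*=d$. Therefore

$$Z^*/Z(p)>\tfrac12\,p\log_2k .$$

No bound $Z^*\le CZ(p)$ with constant $C$ can hold for all instances unless $p=O(1/\ln k)$.

Within the VRPTW itself, the rate is optimal up to a factor of order $\ln\ln k$. We use nested windows of the kind familiar from machine minimization; see Chuzhoy et al. (2004). Fix $h\ge2$. Put all customers at one point at distance $1/4$ from the depot, with zero loads, so that every route costs $1/2$. Split the interval $[1/4,3/4]$ into $4h$ equal parts, and continue recursively. For each interval $I$ of depth $0,\ldots,h-1$, create a customer who must be served within $I$, with service time $|I|/(2h)$.

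In any schedule, the service period of a customer contains one of the parts of its window. Following these parts downward, we find $h$ customers in service simultaneously. Hence $Z^*\ge h/2$.

For the fractional bound, divide the parts of each window into $2h$ adjacent pairs, and let each customer choose one pair uniformly as its service period. Discard a customer if its window lies in the period chosen by an ancestor. The remaining customers form a feasible route, which contains each customer with probability at least $1/2$. Hence $Z^{\mathrm{LP}}\le1$ and $Z^*/Z(p)\ge ph/2$. Since $|N|\le(4h)^h$, taking $k=|N|$ gives $h=\Omega(\ln k/\ln\ln k)$.

We close with an application outside routing. When the routes are the independent sets of a graph, each of cost 1, the values $Z^*$ and $Z^{\mathrm{LP}}$ are the chromatic number $\chi$ and the fractional chromatic number $\chi_f$. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors.

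**Corollary 5.1** *Consider a class of graphs closed under induced subgraphs, in which every $d$-degenerate graph has $\chi_f\le f(d)$, for every real $d$. Let $0<\epsilon\le1/2$ and $p=\epsilon^8/(K\ln(n/\epsilon))$. If $pd\ge20/\epsilon^3$, then every $d$-degenerate graph in the class with $n$ vertices satisfies*

$$\chi\le\frac{1+\epsilon}p\,f\big((1+\epsilon)pd\big).$$

**Proof.** Let $S$ consist of the vertices of $N_p$ that have at most $(1+\epsilon)pd$ earlier neighbors in $N_p$. By Chebyshev's inequality, a sampled vertex is discarded with probability at most $1/(\epsilon^2pd)\le\epsilon/20$. The graph induced by $S$ is $(1+\epsilon)pd$-degenerate. Apply Lemma 3.6 with $k=n$. ∎

In particular, a fractional bound $(C+o(1))\,d/\ln d$ for such a class implies

$$\chi\le(C+o(1))\,\frac d{\ln(d/\ln n)}\qquad\text{as } d/\ln n\to\infty,$$

with the same constant $C$. Martinsson (2025) proved that triangle-free $d$-degenerate graphs have $\chi_f\le(4+o(1))\,d/\ln d$, so they satisfy this bound with $C=4$. Bradač et al. (2026) obtained a bound of this order for triangle-free graphs, with a large constant, by controlling the conditional probabilities in Martinsson's particular random process. Corollary 5.1 preserves the leading constant and needs no information about how the fractional bound was proved.
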